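# What the Additivity Ratio Buys: Limits on Approximation Guarantees for Counterfactual Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation for a Graph Neural Network (GNN) can be built by choosing a few edits that lower a predicted risk as much as possible. Tian and Srivastava support a greedy choice with two diagnostics: an additivity ratio, mostly within $1\pm0.1$, and a modularity ratio, mostly above $1/2$. They derive one guarantee from each. How much can be guaranteed from both? We study monotone objectives that satisfy such bounds on all disjoint pairs of sets.

For submodular objectives with additivity ratio at least $1-\alpha$, where $0.1\le\alpha<1/2$, we determine the best approximation ratio achievable with polynomially many queries. At $\alpha=0.1$ it is $0.892$. The matching exponential query lower bound holds for every $\alpha\in(0,1/2)$. On that whole range we also find the exact worst-case ratio of greedy search for submodular objectives, which is $0.862$ at $\alpha=0.1$. If the modularity ratio is only known to be at least $1/2$, then at $\alpha=0.1$ no algorithm with subexponentially many queries can guarantee $0.469$ for all budgets. The published guarantee is $0.393$.

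## 1 Introduction

In public health, a predictive model is most useful when it suggests what to change. The G2I framework of Tian and Srivastava [1] makes such suggestions by greedily editing the features and neighborhood of an at-risk individual. Its objective $f(A)$ is the drop in predicted risk caused by a set $A$ of edits. Since $f$ comes from a trained network, the authors measure its structure. For sampled disjoint sets $A,B$ they record

$$r_{\rm add}=\frac{f(A\cup B)}{f(A)+f(B)},\qquad r_{\rm mod}=\frac{\sum_{i\in B}[f(A\cup\{i\})-f(A)]}{f(A\cup B)-f(A)}.$$

From $|r_{\rm add}-1|\le\alpha$ they obtain a guarantee that decays exponentially with the number $k$ of edits. From $r_{\rm mod}\ge\gamma$ they obtain $1-e^{-\gamma}$. We ask how far these guarantees can be improved when both bounds hold. Our results are summarized below.

**Exact Guarantee for Greedy:** For submodular objectives ($\gamma=1$), near-additivity gives a guarantee that does not decay to zero with $k$. We find its worst-case value for every $\alpha\in(0,1/2)$ (Theorem 3.1).

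**An Optimal Algorithm:** For submodular objectives and $0.1\le\alpha<1/2$, polynomially many queries suffice to approach the strictly larger ratio

$$1-\frac{\beta}{e(\beta+e^{-z})},\qquad\text{where}\quad \beta=\frac{\alpha}{1-\alpha},\quad (2+z)e^{-z}=1-\beta,\quad z>0.$$

This holds under any matroid constraint (Theorem 3.4).

**A Limit for All Algorithms:** For every $\alpha\in(0,1/2)$, beating that ratio by a constant takes exponentially many queries, even under a cardinality constraint. We extend this bound to every $\gamma\in(0,1]$ (Theorem 4.1). For $\alpha<0.1$, and for $\gamma<1$, we do not give a matching algorithm.

## 2 Background and Related Work

**Greedy Guarantees.** Greedy achieves $1-1/e$ for monotone submodular functions [2], which is optimal with polynomially many queries [3]. The minimum of $r_{\rm mod}$ is the submodularity ratio of Das and Kempe [4], who proved the bound $1-e^{-\gamma}$. Harshaw et al. [5] showed that this is also optimal. These bounds do not use near-additivity.

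**Curvature.** The usual measure of closeness to additivity is the total curvature $\kappa$. Greedy achieves $(1-e^{-\kappa})/\kappa$ [6], and Vondrák [7] studied a version of curvature relative to the optimum. The work closest to ours is by Sviridenko, Vondrák and Ward [8], who showed that the optimal ratio is $1-\kappa/e$. Curvature $\kappa$ implies $r_{\rm add}\ge1-\kappa/2$, so their result limits our problem to $1-2\alpha/e$, which is $0.926$ at $\alpha=0.1$.

Their algorithmic guarantee does not transfer. For example, $f(A)=|A|^{\log_2(2-2\alpha)}$ has $r_{\rm add}\ge1-\alpha$, while its curvature tends to $1$. Later work treats generalized curvatures and related ratios [9–12]. In particular, the upper bound on $r_{\rm add}$ is the bipartite subadditivity ratio of [10]. We know of no earlier analysis of submodular maximization under the lower bound on $r_{\rm add}$.

**Techniques.** Following an auxiliary vector field instead of the gradient goes back to non-oblivious local search [13]. We use it in the linearization form of [14, 15]. Our paths modify those of measured continuous greedy [16]. Our hard instance uses a hidden set as in [3, 5, 17], mixed with a linear function as in [8]. The main new ingredient is a pair of coupled paths that handles overlap with the unknown optimum, about which a condition on disjoint sets gives no direct information.

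## 3 Method and Approximation Guarantees

### 3.1 Problem Formulation

Let $f$ be a nondecreasing set function on $n$ elements with $f(\emptyset)=0$. Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$. We write $f\in\mathcal F(\alpha,\gamma)$ if all disjoint $A,B$ satisfy

$$(1-\alpha)(f(A)+f(B))\le f(A\cup B)\le(1+\alpha)(f(A)+f(B)),\tag{1}$$

$$\sum_{i\in B}[f(A\cup\{i\})-f(A)]\ge\gamma\,[f(A\cup B)-f(A)].\tag{2}$$

Condition (2) with $\gamma=1$ is submodularity. The goal is to maximize $f(A)$ over $|A|\le k$. Algorithms may query $f$ on any set, and only queries are counted.

Let $\beta=\alpha/(1-\alpha)$, and let $z>1$ be the unique positive solution of $(2+z)e^{-z}=1-\beta$. Define

$$c=\frac{\beta}{\beta+e^{-z}},\qquad \rho_\alpha(v)=c(1-e^{-v})+(1-c)v.$$

The ratio displayed in the introduction is $\rho_\alpha(1)=1-c/e$.

The function $\beta(1+(1-c)v)-c(1-e^{-v})$ is strictly convex, and both it and its derivative vanish at $v=z$. Rearranging gives

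$$c(1-e^{-v})\le\alpha(1+\rho_\alpha(v))\quad\text{for }v\ge0,\text{ with equality only at }v=z.\tag{3}$$

### 3.2 Greedy Search

Greedy adds an element of largest gain $k$ times. Put $u(d)=\min\{d,\alpha(1+d)\}$, and let $g_\alpha$ solve $g'=1-u(g)$ with $g(0)=0$. Then

$$g_\alpha(1)=\frac1\beta\left(1-\frac{1-\beta^2}{(e(1-\beta))^{\alpha}}\right)\quad\text{if }\beta\le1-1/e,$$

and $g_\alpha(1)=1-1/e$ otherwise. By (3), $\rho_\alpha'>1-u(\rho_\alpha)$ on $(0,1]$, so $g_\alpha(1)<\rho_\alpha(1)$.

**Theorem 3.1.** *For every $\alpha\in(0,1/2)$ and every $k$, greedy has ratio at least $g_\alpha(1)$ on $\mathcal F(\alpha,1)$. This class contains weighted coverage functions on which its ratio tends to $g_\alpha(1)$ as $k\to\infty$.*

*Proof.* **Guarantee.** Let $O$ be optimal, with $|O|=k$ and $f(O)=1$. Let $X_j$ be the first $j$ picks. Write $f(X_j)=\pi_j+d_j$, where $\pi_j$ sums the gains of picks in $O$ and $d_j$ sums the others. Put $u_j=u(d_j)\le1$ and $h_j=|O\setminus X_j|\ge k-j$.

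Submodularity gives $f(X_j\setminus O)\ge d_j$. By (1) and monotonicity,

$$f(X_j\cup O)\ge\max\{1,(1-\alpha)(1+d_j)\}=1+d_j-u_j.$$

So for $j<k$ the next gain is $\lambda_j+\xi_j$, where $\lambda_j=(1-\pi_j-u_j)/h_j$ and $\xi_j\ge0$. Let $\xi_j'=\xi_j$ if that pick is outside $O$, and $\xi_j'=0$ otherwise. In both cases, for $j\le k-2$,

$$h_{j+1}(\lambda_j-\lambda_{j+1})=u_{j+1}-u_j+\xi_j-\xi_j'.$$

Set $t_j=1-(k-j)/h_j$ for $j<k$, and $t_k=1$. This sequence starts at $0$ and is nondecreasing. A pick outside $O$ raises it by $1/h_j$. Define

$$G_j=\sum_{i<j}\big[(1-u_i)(t_{i+1}-t_i)+\xi_i'\big].$$

Since $k\lambda_0=1$, two summations by parts give

$$f(X_k)=1-\sum_{j<k}(1-t_{j+1})(u_{j+1}-u_j+\xi_j-\xi_j')+\sum_{j<k}\xi_j\ \ge\ G_k.$$

Comparing increments shows $d_j\le G_j$. Hence $G_{j+1}\ge G_j+(t_{j+1}-t_j)(1-u(G_j))$. The right side is nondecreasing in $G_j$, and $g_\alpha$ is concave. Induction therefore gives $G_j\ge g_\alpha(t_j)$.

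**Tightness.** Let $y_0=0$ and $y_{j+1}=y_j+(1-u(y_j))/k$. Then $y_j\le1$ for $j\le k$, and $y_k\to g_\alpha(1)$ by convergence of Euler's method.

The elements are $k$ equal columns partitioning the unit square, and $k$ rows. Row $j\in\{0,\dots,k-1\}$ covers the horizontal strip between heights $u(y_j)$ and $u(y_{j+1})$. It also covers a private region that brings its area to $y_{j+1}-y_j$. Let $f$ be the covered area, so the columns together have value $1$.

After rows $0,\dots,j-1$ are picked, row $j$ ties with the columns and beats the later rows. So greedy can end with value $y_k$. An arbitrarily small addition to each private region removes the ties and preserves (1).

To check (1), let $A$ contain a fraction $s$ of the columns, and rows of total height $H$ and total area $U$. Then $f(A)=s(1-H)+U$. Using primes for $B$, we need

$$sH'+s'H\le\alpha(f(A)+f(B)).$$

This is affine in $(s,s')$ on the triangle $s+s'\le1$, and it is trivial at $(0,0)$. Concavity of $u$ gives $H'\le u(U')\le\alpha(1+U')$, which settles the vertex $(1,0)$. The third vertex is symmetric. ∎

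### 3.3 Two-Path Ascent

In the rest of Section 3, assume $0.1\le\alpha<1/2$. Put

$$\theta=e^{-z},\qquad D=1+\beta z,\qquad a(y)=(D-\theta)e^y\ \text{ on }[0,1],\qquad b(y)=\theta e^y\ \text{ on }[0,z].$$

Let $\Omega=\int_0^1a+\int_0^zb$, so that $\Omega=a(1)-\beta z$. The equation for $z$ says that $D-\theta=(1+z)(\beta+\theta)$. Hence

$$(\Omega-\beta)/a(1)=1-c/e=\rho_\alpha(1).\tag{4}$$

We attach two paths to each coordinate $x$ of a fractional solution. The first ends at $x$. The second runs on to time $z$, where we apply (1). For small $x$ both are close to $y\mapsto xy$.

**Lemma 3.2.** *For each $x\in[0,1]$ there are nondecreasing, right-continuous, piecewise smooth functions $p:[0,1]\to[0,1]$ and $q:[0,z]\to[0,1]$, with $p(0)=q(0)=0$ and $p(1)=x$, such that:*

*(i) $p\le q$ on $[0,1]$, and $dp\ge x(1-p)\,dy$.*

*(ii) For every $Y\in[0,z]$,*

$$S(Y):=\int_{[0,\min(Y,1)]}a\,(dp-x(1-p)dy)+\int_{[0,Y]}b\,(dq-x(1-q)dy)-xq(Y)\ge0.$$

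*(iii) $\int_0^1ap\,dy+\int_0^zbq\,dy\ge(1+\beta)q(z)$.*

We construct these paths in Section 3.4. Let $F(\mathbf w)$ be the expected value of $f$ on a set that contains each $i$ independently with probability $w_i$. For monotone submodular $f$, each $\partial_iF$ is nonnegative, nonincreasing in $\mathbf w$, and independent of $w_i$.

Given $\mathbf x\in[0,1]^n$, apply the lemma to each coordinate to obtain vector paths $\mathbf p,\mathbf q$. Coordinates that jump at the same time do so one at a time, in index order. The chain rule then also holds across jumps. Define $V(\mathbf x)$ by

$$a(1)V_i=\int_0^1a(1-p_i)\partial_iF(\mathbf p)\,dy+\int_0^zb(1-q_i)\partial_iF(\mathbf q)\,dy+\int_{[0,z]}\partial_iF(\mathbf q)\,dq_i.$$

**Lemma 3.3.** *For $f\in\mathcal F(\alpha,1)$, every $\mathbf x\in[0,1]^n$ and every set $O$,*

$$F(\mathbf x)+\langle V(\mathbf x),\mathbf 1_O-\mathbf x\rangle\ge\rho_\alpha(1)f(O).$$

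*Proof.* Write $\mathbf q^*=\mathbf q(z)$ and $J=\int aF(\mathbf p)+\int bF(\mathbf q)$. Let $H(\mathbf w)$ and $K(\mathbf w)$ be the values of $F$ after the coordinates in $O$ are set to $1$ and to $0$, respectively. Submodularity gives

$$\sum_{i\in O}(1-w_i)\partial_iF(\mathbf w)\ge H(\mathbf w)-F(\mathbf w).$$

It also gives $\partial_iK\ge\partial_iF$ for $i\notin O$. By the chain rule,

$$\sum_{i\in O}\int\partial_iF(\mathbf q)\,dq_i\ge F(\mathbf q^*)-K(\mathbf q^*).$$

Next let $m_i=\partial_iH(q_1^*,\dots,q_{i-1}^*,0,\dots,0)\ge0$. For $\mathbf w\le\mathbf q^*$, telescoping gives $H(\mathbf w)\ge f(O)+\sum_im_iw_i$, with equality at $\mathbf q^*$. Therefore

$$\int aH(\mathbf p)+\int bH(\mathbf q)\ge\Omega f(O)+(1+\beta)(H(\mathbf q^*)-f(O))\ge(\Omega-\beta)f(O)+K(\mathbf q^*).$$

The first step uses (iii). The second applies (1) to $O$ and the part of the random set outside $O$, using $1+\beta=1/(1-\alpha)$. Combining the three displays,

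$$a(1)\langle V,\mathbf 1_O\rangle\ge(\Omega-\beta)f(O)+F(\mathbf q^*)-J.\tag{5}$$

For the other term, (i) and $\partial_iF(\mathbf p)\ge\partial_iF(\mathbf q)$ give

$$\int a\,\partial_iF(\mathbf p)\,dp_i+\int b\,\partial_iF(\mathbf q)\,dq_i-a(1)x_iV_i\ge\int\partial_iF(\mathbf q)\,dS_i,$$

where $S_i$ is the function in (ii) for coordinate $i$. The last integrand is nonnegative and nonincreasing, so it is a nonnegative mixture of indicators of initial intervals. By (ii), the last integral is nonnegative. Summing over $i$ and integrating by parts,

$$a(1)\langle V,\mathbf x\rangle\le a(1)F(\mathbf x)+F(\mathbf q^*)-J.\tag{6}$$

Subtract (6) from (5) and apply (4). ∎

**Algorithm 1: Two-Path Ascent.** The inputs are $f$, a matroid polytope $\mathcal P$ with loops removed, and $\varepsilon\in(0,1)$.

1. Set $M=\max_if(\{i\})$, $N=\lceil4n^2/\varepsilon^2\rceil$ and $\mathbf x_1=0$. If $M=0$, return $\emptyset$.
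2. For $t=1,\dots,N$, draw an unbiased estimate $\hat V_t$ of $V(\mathbf x_t)$. Let $\mathbf x_{t+1}$ be the Euclidean projection of $\mathbf x_t+\hat V_t/(2M\sqrt N)$ onto $\mathcal P$.
3. Choose $t\le N$ uniformly and round $\mathbf x_t$ to an independent set.

**Theorem 3.4.** *For $0.1\le\alpha<1/2$ and $f\in\mathcal F(\alpha,1)$, Algorithm 1 has expected ratio at least $\rho_\alpha(1)-\varepsilon$ under any matroid constraint. It uses $O(n^3/\varepsilon^2)$ queries.*

*Proof.* Each $V_i$ is a nonnegative mixture of marginal gains of $i$, with total weight at most $(\Omega+1)/a(1)\le2$. Sampling one gain, with two queries, gives an unbiased estimate in $[0,2M]$.

Let $O$ be optimal, so $M\le f(O)$. Telescoping $\|\mathbf x_t-\mathbf 1_O\|^2$, as in [18], gives

$$\sum_t\langle\hat V_t,\mathbf 1_O-\mathbf x_t\rangle\le2nM\sqrt N.$$

By Lemma 3.3, the average of $\mathbb E F(\mathbf x_t)$ is at least $(\rho_\alpha(1)-\varepsilon)f(O)$. Randomized pipage rounding turns any $\mathbf x\in\mathcal P$ into an independent set of expected value at least $F(\mathbf x)$, without querying $f$ [19]. ∎

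### 3.4 Generating the Paths

*Proof of Lemma 3.2.* For $x=0$ take $p=q=0$. Assume $x>0$.

**Parameters.** Let $\eta=b(1)=e^{1-z}$. At $\alpha=0.1$, the value $z=z_0$ lies in $(1.316,1.317)$, and $\eta$ lies in $(0.728,0.73)$. Larger $\alpha$ gives larger $z$. As a function of $z$,

$$D=1+z-z(2+z)e^{-z},\qquad D'=\theta(e^z+z^2-2)\ge3\theta\quad(z\ge z_0).$$

Consequently, for $z\ge z_0$,

$$D\ge8/7,\qquad D+3\theta\ge1.95,\qquad D\ge z-0.18.\tag{7}$$

The first two bounds hold at $z_0$, and their left sides increase. The third holds because $z(2+z)e^{-z}$ peaks at $z=\sqrt2$, with value below $1.18$.

**Construction.** Both paths begin by following

$$w(y)=1-\left(\frac{D-x}{De^y-x}\right)^x,\qquad\text{which satisfies}\quad w'=x(1-w)\frac{De^y}{De^y-x}.$$

This keeps $S=0$. Suppose $p$ leaves $w$ at time $\ln E$ and then follows $p'=x(1-p)$. It then ends with $1-p(1)=(1-x)e^{L(E)}$, where

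$$L(E)=-\ln(1-x)-x+x\ln\frac{D-x}{D-x/E}=\sum_{j\ge1}\kappa_j(E)x^{j+1},\qquad \kappa_j(E)=\frac1{j+1}-\frac{1-E^{-j}}{jD^j}.$$

For $x=1$ put $L=+\infty$. The function $L$ is nonincreasing in $E$, and $L(1)>0$. Let $\tau$ be the largest $y\le1$ with $L(e^y)\ge0$.

- Before time $\tau$, set $p=q=w$.
- If $\tau<1$, let $p$ follow $p'=x(1-p)$ from time $\tau$, so that it ends at $x$. If $\tau=1$, let $p$ jump up to $x$ at time $1$.
- From time $\tau$ on, set $q=\min\{1,xy/(1-x)\}$ if $x\le1/2$, and $q=1$ otherwise.

For $x\le1/2$ we have $p'\le x/(1-x)$. So in all cases $q$ is nondecreasing and (i) holds. Also $(1-x)q(z)\le xz$. We prove (ii), and then truncate $q$ to obtain (iii).

**Estimates.** For $D\ge8/7$ and $E\le e$, direct evaluation gives

$$\kappa_1\ge-0.054,\quad\kappa_2\ge0,\quad\kappa_3\ge0.037,\quad\kappa_4\ge0.056,\quad\kappa_5,\dots,\kappa_9\ge0.06.$$

The later coefficients are positive because $D^{-j}<1/2$. Thus

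$$L(E)\ge x^2(\kappa_1(E)+R(x)),\qquad R(x)=0.037x^2+0.056x^3+0.06(x^4+\dots+x^8).\tag{8}$$

Here $R(1/2)>0.023$ and $R(2/3)>0.063$. In particular, $\tau=1$ when $x\ge2/3$.

Define

$$\Gamma=(De-x)(x-w(1))=(De-x)^{1-x}(D-x)^x-(1-x)(De-x).$$

It has the sign of $L(e)$. Differentiating and applying the weighted AM–GM inequality gives

$$\partial\Gamma/\partial D\ge e(e^{-x}-1+x).\tag{9}$$

A jump of $p$ increases $S$. A jump of $q$ changes $S$ by $b(\tau)-x$ times its size. If $\tau=1$, then

$$S(1)=\Gamma+(\eta-x)(q(1)-x).\tag{10}$$

Once $q=1$, the function $S$ stays constant.

**Case A: $x\le1/2$.** After $\tau$, and while $q<1$,

$$S'=\frac{x^2}{1-x}\big((1+y)b(y)-1\big).$$

So $S$ never decreases if $(1+\tau)b(\tau)\ge1$, since this also gives $b(\tau)\ge x$. That condition holds when $\tau=1$ and $\eta\ge1/2$.

It also holds when $\tau<1$. In that case $\kappa_1(e)<0$, so $D<1.265$, and (7) gives $z<1.445$. Moreover $e^\tau\ge7/3$, because $\kappa_1(7/3)\ge0$. Hence $b(\tau)\ge0.55$ and $1+\tau\ge1.84$.

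It remains to treat $\tau=1$ with $z>1+\ln2$. At $D=1.27$ all $\kappa_j(e)$ are nonnegative, so $\Gamma\ge0$ there. The right side of (9) is at least $x^2$. With (7), this gives $\Gamma\ge x^2(z-1.45)$.

For $1\le Y\le\min\{z,(1-x)/x\}$ we have $Y/(1-x)\le1+Y$. Integrating from (10),

$$\frac{S(Y)}{x^2}=\frac{\Gamma}{x^2}+1-\frac{Y(1-b(Y))}{1-x}\ge z-1.45-Y+2e^{Y-z}\ge1+\ln2-1.45>0.$$

**Case B: $1/2<x\le\eta$.** It suffices to show $b(\tau)\ge x$, that is, $L(x/\theta)\ge0$. For $x\ge2/3$ this follows from (8). For $x<2/3$, (7) gives

$$\kappa_1(x/\theta)=\frac{D-2+2\theta/x}{2D}\ge\frac{D+3\theta-2}{2D}\ge-0.022,$$

and (8) applies again.

**Case C: $x>\max\{1/2,\eta\}$.** Let $\Psi=\Gamma-(1-x)(x-\eta)$. If $\Psi\ge0$, then $\tau=1$ and $S(1)=\Psi$, so (ii) holds. This is immediate for $x=1$.

Fix $x<1$, and let $z$ vary over $z\ge z_1:=\max\{z_0,1-\ln x\}$. By (9),

$$\frac{d\Psi}{dz}\ge e\theta\big[(e^z+z^2-2)(e^{-x}-1+x)-(1-x)\big].$$

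For $x\ge0.6$ the bracket is at least $3(0.148)-0.4>0$. For $x<0.6$ we have $z>1.51$, and the bracket is at least $4.8(0.106)-0.5>0$. It therefore suffices to check $z=z_1$.

If $z_1=1-\ln x$, then $\eta=x$, and Case B gives $\Psi=\Gamma\ge0$.

Otherwise $z_1=z_0$ and $x>\eta>0.728$. The polynomial $\Pi(x)=x^2(R(x)-0.054)$ is convex on $[1/2,1]$, with $\Pi(0.8)>0.051$ and $0.6<\Pi'(0.8)<0.61$. Its tangent at $0.8$ gives $L(e)\ge\Pi(x)\ge0.6(x-0.72)$. Since $De-x\ge2$,

$$\Psi=(1-x)\big[(De-x)(e^{L(e)}-1)-(x-\eta)\big]\ge(1-x)\big[1.2(x-0.72)-(x-\eta)\big]\ge0.$$

**Truncation.** For $x\le W\le q(z)$, let $m(W)=\int ap+\int b\min\{q,W\}$. We claim that $m(x)\ge(1+\beta)x$. Since $m(x)\ge D\int_0^1e^yp+(1-\eta)x$, it suffices to show

$$D\int_0^1e^yp\,dy\ge(0.73+\beta)x.$$

If $x\le2/3$, then $p\ge1-e^{-xy}\ge\frac32x(1-e^{-2y/3})$. The left side is then at least $0.79Dx$.

If $x>2/3$, then $p=w$ on $[0,1)$. The inequality $r^x\le1-x+xr$ gives $De^yw\ge x(e^y-1)(D+xe^{-y})$. The left side is then at least $x[(e-2)D+x/e]$. Both bounds suffice, because $D\ge1+1.316\beta$ and $\beta<1$.

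Now take the largest $W\in[x,q(z)]$ with $m(W)\ge(1+\beta)W$, and replace $q$ by $\min\{q,W\}$. This gives (iii) and preserves (i). If $q$ changes, then $m(W)=(1+\beta)W$, and integration by parts gives

$$S(z)=\beta zx-(1-x)(m(W)-W)=\beta\big(zx-(1-x)W\big)\ge0.$$

Before $q$ reaches $W$, the function $S$ is unchanged. From that time on, which is at least $\tau$, it is nonincreasing. Hence (ii) still holds. ∎

## 4 Hard Instances

We now bound what any algorithm can deduce from the two diagnostics.

**Theorem 4.1.** *Fix $\alpha\in(0,1/2)$, $\gamma\in(0,1]$ and $\varepsilon>0$. There are an integer $m$ and a constant $\nu>0$ such that the following holds for all large $k$, with $n=mk$. Every randomized algorithm that makes at most $e^{\nu n}$ queries has expected ratio at most $\rho_\alpha(\gamma)+\varepsilon$ on some $f\in\mathcal F(\alpha,\gamma)$, under the constraint $|A|\le k$.*

*Proof.* **An ideal function.** For $P=(s,v)\in[0,1]\times[0,\infty)$, write $|P|=s+v$ and define

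$$\Phi_0(P)=c\big(1-(1-s)e^{-v}\big)+(1-c)|P|.$$

We claim that, whenever $s+s'\le1$,

$$\Phi_0(P)+\Phi_0(P')-\Phi_0(P+P')\le\alpha\big(\Phi_0(P)+\Phi_0(P')\big).\tag{11}$$

Both sides are affine in $(s,s')$, so we check the three vertices. At $(1,0)$ the left side is $c(1-e^{-v'})$, and (3) applies. The vertex $(0,1)$ is symmetric. At $(0,0)$, (3) bounds the left side by

$$c(1-e^{-v})(1-e^{-v'})\le\alpha\big(1-e^{-v}+\rho_\alpha(v')\big)\le\alpha\big(\rho_\alpha(v)+\rho_\alpha(v')\big).$$

**Smoothing.** Fix $\delta\in(0,1/2)$. Let $\psi(s)=e^{-s}$ for $s\le\delta^2$, continued along its tangent afterwards. On $[0,1]$ this function is positive, decreasing and convex, and

$$1-s\le\psi(s)\le\min\{e^{-s},1-s+\delta^2\}.$$

Put

$$\varphi(P)=\min\{1-\delta^2,\ 1-\psi(s)e^{-v}\},\qquad\Phi(P)=c\varphi(P)+(1-c)|P|.$$

Both functions vanish at $0$ and are nondecreasing and $1$-Lipschitz in each coordinate. Their increments are nonincreasing in both coordinates, so they are subadditive. Furthermore,

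$$\Phi(P+P')\ge(1-\alpha)\big(\Phi(P)+\Phi(P')\big)-\delta|P+P'|.\tag{12}$$

For $|P+P'|\ge\delta$, this follows from (11) and $\Phi_0-\delta^2\le\Phi\le\Phi_0$. Otherwise it follows from $(1-\delta)|Q|\le\Phi(Q)\le|Q|$, which holds whenever $|Q|\le\delta$.

**The set function.** Let $\zeta(0)=0$ and $\zeta'(s)=\max\{0,1+\delta\ln s\}$ on $(0,1]$. Then $\zeta$ vanishes up to $s_0=e^{-1/\delta}\le\delta^2$, and $\zeta(1)\ge1-\delta$. Integrating $0\le\zeta''(s)\le\delta/s$ twice gives

$$0\le\zeta(s+s')-\zeta(s)-\zeta(s')\le\delta(s+s').\tag{13}$$

Fix a set $T$ of size $k$. For a set $A$, write $s=|A\cap T|/k$, $v=|A\setminus T|/k$ and $y=s+v$. Let $C=2\delta/\alpha$, and define

$$P_A=\big(\gamma s+(1-\gamma)\zeta(s),\ \gamma v\big),$$

$$f_T(A)=c\varphi(P_A)+(1-c)\big[\gamma y+(1-\gamma)\max\{0,\zeta(s)-\delta y\}\big]+Cy.$$

**Modularity ratio.** Adding an element moves one coordinate of $P_A$ by between $\gamma/k$ and $1/k$. Since $\varphi$ has nonincreasing increments, the gain of a set $B$ in $\varphi(P_A)$ is at most $1/\gamma$ times the sum of its single-element gains.

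Every single-element gain of the remaining terms, taken together, lies between $\gamma(1-c+C)/k$ and $(1-c+C)/k$, because $C\ge\delta$. So both parts are monotone and satisfy (2), and the same holds for $f_T$.

**Additivity ratio.** By definition,

$$\Phi(P_A)-\delta y\le f_T(A)-Cy\le\Phi(P_A),\qquad f_T(A)\ge Cy.$$

Let $A,B$ be disjoint, and now put $y=|A\cup B|/k$. By (13),

$$P_A+P_B\le P_{A\cup B}\le P_A+P_B+(\delta y,0).$$

Since $|P_A+P_B|\le y$, inequality (12) gives

$$f_T(A\cup B)\ge(1-\alpha)(f_T(A)+f_T(B))+(\alpha C-2\delta)y.$$

Subadditivity and the Lipschitz bound give

$$f_T(A\cup B)\le f_T(A)+f_T(B)+2\delta y.$$

As $2\delta y=\alpha Cy\le\alpha(f_T(A)+f_T(B))$, both sides of (1) hold. Thus $f_T\in\mathcal F(\alpha,\gamma)$.

**Hiding $T$.** Let $y_0=2/(\gamma\delta)$. If a set $A$ has $s\le s_0$ or $y\ge y_0$, then $f_T(A)$ equals

$$f_0(A)=c\min\{1-\delta^2,1-e^{-\gamma y}\}+\big((1-c)\gamma+C\big)y,$$

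which does not depend on $T$.

Take $m=\lceil2y_0/s_0\rceil$ and choose $T$ uniformly. A fixed set with $y<y_0$ has $\mathbb Es\le s_0/2$. By Hoeffding's inequality for sampling without replacement [20], it has $s>s_0$ with probability at most $e^{-ks_0^2/2}$.

Fix the algorithm's random bits and run it on $f_0$. Take $\nu=s_0^2/(4m)$. By a union bound, with probability $1-o(1)$ the functions $f_T$ and $f_0$ agree on every query and on the output. In that event the algorithm returns the same set on $f_T$, with value at most $\rho_\alpha(\gamma)+C$. On the other hand,

$$f_T(T)\ge1-2\delta-\delta^2+C\ge1.$$

Choose $\delta$ so that $C\le\varepsilon/2$, and average over the random bits and $T$. ∎

## 5 Discussion

**Submodular Objectives.** Theorems 3.4 and 4.1 identify $\rho_\alpha(1)$ as the optimal ratio for $0.1\le\alpha<1/2$. The table evaluates the formulas to three decimals.

| $\alpha$ | Greedy, $g_\alpha(1)$ | Our limit, $\rho_\alpha(1)$ | Matched by Theorem 3.4 | Limit implied by [8] |
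|---|---|---|---|---|
| 0.05 | 0.928 | 0.944 | no | 0.963 |
| 0.1 | 0.862 | 0.892 | yes | 0.926 |
| 0.2 | 0.748 | 0.800 | yes | 0.853 |
| 0.3 | 0.664 | 0.725 | yes | 0.779 |
| 0.4 | 0.632 | 0.668 | yes | 0.706 |

Greedy gains nothing from near-additivity once $\alpha\ge(e-1)/(2e-1)\approx0.387$. Two-Path Ascent stays above $1-1/e$ until $\alpha=1/2$, where (1) holds for every monotone submodular function.

**The Measured Parameters.** At the values reported in [1], $\alpha=0.1$ and $\gamma=1/2$, Theorem 4.1 gives a limit of $\rho_{0.1}(1/2)<0.469$. So for large budgets the published $1-e^{-1/2}\approx0.393$ cannot be raised by more than $0.076$ with subexponentially many queries. A tighter additivity bound helps little, since $\rho_\alpha(\gamma)<\gamma$ for every $\alpha>0$. A guarantee above $1/2$ needs more information, such as a better modularity ratio.

**Scope.** Our guarantees assume (1) and (2) for all disjoint pairs, which sampling does not certify. Our hard instances are abstract set functions with large $k$. They limit what the diagnostics imply, and they do not show that a particular trained GNN is hard to explain.

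## 6 Conclusion

We studied how much the two diagnostics of G2I guarantee together. For monotone submodular objectives, we found the exact worst-case ratio of greedy for every $\alpha\in(0,1/2)$, and the optimal polynomial-query ratio for $0.1\le\alpha<1/2$. We also proved an exponential query lower bound for every $\alpha\in(0,1/2)$ and $\gamma\in(0,1]$.

Two cases remain open. As $\alpha\to0$, the optimal ratio for submodular objectives lies between $1-1.5\alpha-O(\alpha^2)$ and $1-1.157\alpha+O(\alpha^2)$. For $\gamma<1$, it lies between $1-e^{-\gamma}$ and $\rho_\alpha(\gamma)$.

## References

[1] M. Tian and A. Srivastava. Generating Intervention Hypotheses using Explainable Explanations on Graphs: G2I, a Two-Stage Greedy Framework. arXiv:2608.23835, 2026.

[2] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

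[3] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[4] A. Das and D. Kempe. Approximate submodularity and its applications. *JMLR*, 2018.

[5] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.

[6] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.

[7] J. Vondrák. Submodularity and curvature: the optimal algorithm. *RIMS Kôkyûroku Bessatsu*, 2010.

[8] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[9] A. Bian, J. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[10] I. Bogunovic, J. Zhao, and V. Cevher. Robust maximization of non-submodular objectives. *AISTATS*, 2018.

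[11] Y. Chen and A. Kuhnle. Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902, 2026.

[12] Unified weakly modular function guarantees. arXiv:2612.22912, 2026.

[13] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[14] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.

[15] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.

[16] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

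[19] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[20] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
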